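# Beyond Star Covers: From Boundary Area to Ray Budgets in Learning to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

A ray parametrisation keeps a network's output feasible by placing it in one of the first $K$ feasible segments of a ray from one of $A$ anchors. The universal approximation theorem of PRISM assumes that these segments cover the feasible set and that the rays are regular, and it does not bound the budget. We remove both assumptions and determine the budget. On every compact set, the best achievable error is the distance from the target to the reachable set. If the set lies in $[0,1]^d$, has boundary area $P$ and satisfies a density condition, then
$$A=O\Big(\big(1+\tfrac{P}{K\varepsilon^{d-1}}\big)\log\big(2+\tfrac KP\big)\Big)$$
anchors bring this distance below $\varepsilon$ for all targets at once. Together with the trivial bound $O(\varepsilon^{-d})$, this is optimal up to constants for $K\le P$, and up to the logarithm for larger $K$. For labels with bounded density and $K\le P$, a one-pass anchor rule leaves unreachable mass $O\big(((P/K)^d/A)^{1/(d-1)}\big)$, which is also optimal. On $C$ equally spaced annuli, a cover takes $\Theta((C/K)^{(d+1)/2})$ anchors for every $K\le C$.

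## 1 Introduction

A ray layer can output only the points that its rays reach. What it can learn is therefore limited, before any training, by the feasible set and by two integers: the number $A$ of anchors and the number $K$ of segments per ray. We ask how large these integers must be for a given accuracy, and at what rate one can be traded for the other.

The PRISM paper (Anonymous, 2026), cited below as [P], introduced this budget. Its main theorem [P, Thm. 4.1] gives universal approximation when the rays cover the whole set, under three conditions (R1)–(R3) on the segment endpoints and the target. A cover need not exist. The set $\{0\}\cup\bigcup_{j\ge1}\{4^{-j}\le\|y\|\le2\cdot4^{-j}\}$ has finite boundary area, yet no finite budget reaches its centre. When a cover does exist, the theorem says nothing about its size, and the accompanying separation theorem [P, Thm. 4.2] concerns a single anchor.

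Our approach is to count mutually reachable pairs of points, one line at a time. On a line, split the feasible segments into blocks of $K$. Two points in one block reach each other, and the boundary area bounds the average number of blocks. It follows that a random point of *any* uncovered region reaches a definite part of that region. This requires no smoothness of the boundary and no bound on the number of components or holes.

**Contributions.** **(i) Approximation without a cover.** Thm. 4.1 keeps only the piecewise continuity of the target from the hypotheses (R1)–(R3), and replaces coverability by an explicit bound on the budget. For the objective gap it also removes the exceptional collar. **(ii) Separation at every budget.** Thm. 4.2 gives lower bounds for all $(A,K)$ and finds the budget region of equally spaced annuli up to constants. **(iii) Coverage known in advance.** Thm. 4.3 bounds the unreachable mass at the optimal rate in both anchors and labels, whereas [P, Thm. 4.3] estimates it afterwards on held-out data.

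## 2 Related Work

**Universality under hard constraints.** Single-anchor ray layers were developed for convex sets by Tordesillas et al. (2023) and for star-shaped sets by Deng et al. (2025). Universality with convex constraints is proved by Min & Azizan (2024) and Schneider & Kuhn (2026). Goertzen et al. (2026) transfer approximation bounds through iterative correction layers, with feasibility in the limit under smoothness and Polyak–Łojasiewicz conditions. Kratsios et al. (2022) treat arbitrary compact sets: an encoder approximates the target, and a decoder returns a distribution on stored feasible points. We borrow their encoder–decoder split for Thm. 4.1(i), where the decoder is a deterministic ray layer. None of these works bounds an anchor–segment budget.

**Seeing through walls.** Covering by $K$-segment stars is a form of the $k$-modem illumination problem (Aichholzer et al., 2015). Duque & Hidalgo-Toscano (2014) show that $O(n/k)$ modems suffice for a planar polygon with $n$ vertices. Such bounds give exact covers, but they count vertices and do not apply to curved or rough sets. For $K=1$ and a smooth boundary, our exponent $d-1$ is the one a Whitney decomposition gives. The dependence on $K$, and the absence of any smoothness assumption, are new to our knowledge.

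**Borrowed tools.** The probability that two random points see each other is the convexity index of Beer (1973). Expressing such quantities by chord integrals is classical (Santaló, 1976), and Croke (1984) combined chord integrals with Hölder's inequality to prove isoperimetric inequalities. Lemma A.2 applies these ideas to blocks of segments and arbitrary bounded densities. Our anchor rule is the guard rule of visibility roadmaps (Siméon et al., 2000). The shifted grids of Lemma A.1 are a standard device from dimension theory (Ostrand, 1965).

## 3 Method

**Problem setting.** We minimise $f(y;x)$ over a fixed compact set $Y$, for $x$ in a compact set $\mathcal X\subset\mathbb R^n$. After passing to the affine hull and rescaling, $Y\subset[0,1]^d$. Anchors are interior points of $Y$. We assume $d\ge2$, although Thm. 4.1(i) and (iii) also hold for $d=1$.

**Definition 3.1** (Reachable set). For $a,y\in Y$, let $s(a,y)\in\{1,2,\dots,\infty\}$ be the number of connected components of $Y\cap[a,y]$. Put $\operatorname{Star}_K(a)=\{y\in Y:s(a,y)\le K\}$. The *reachable set* of a bank $a_1,\dots,a_A$ is $R=\bigcup_i\operatorname{Star}_K(a_i)$.

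These are the stars of [P], and an $(A,K)$-star cover is a bank with $R=Y$.

### 3.1 Ray Networks

We use the architecture of [P] with slot-indexed heads, an exact oracle and hard routing. For each anchor $i$ and each of $M$ heads $j$, a ReLU network with parameters $\theta$ outputs a vector $w_{ij}$, a scalar $\varphi_{ij}$ and logits $\ell_{ijk}$, $k\le K$. The direction is $v=w_{ij}/\|w_{ij}\|$, or a fixed unit vector if $w_{ij}=0$.

If $\{t\ge0:a_i+tv\in Y\}$ has a $k$-th component $[\underline t,\overline t]$, slot $(i,j,k)$ proposes
$$a_i+\big(\underline t+\sigma(\varphi_{ij})(\overline t-\underline t)\big)v,$$
where $\sigma$ is the logistic function. Otherwise the slot is masked. The output $y(x;\theta)$ is the proposal of an unmasked slot with the largest logit. It always lies in $R\subset Y$.

### 3.2 Thickness and Boundary Area

Write $|\cdot|$ for volume, $B(y,r)$ for a closed ball, $\omega_d=|B(0,1)|$, and $\mathcal H^{d-1}$ for Hausdorff measure. The *boundary area* of $Y$ is $\mathcal H^{d-1}(\partial Y)$. If it is finite, then $|\partial Y|=0$.

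**Definition 3.2** (Thickness). $Y$ is *$\kappa$-thick at scale $r$* if $|Y\cap B(y,r)|\ge\kappa\,\omega_dr^d$ for all $y\in Y$.

A compact set that is the closure of its interior is thick at each scale for some $\kappa>0$. For Lipschitz domains and finite unions of convex bodies, one $\kappa$ serves all scales $r\le1$.

**Definition 3.3** ($K$-perimeter). Let $dL$ denote integration over lines $L=z+\mathbb Rv$, with $v$ drawn from the uniform probability on the sphere and $z$ from Lebesgue measure on $v^\perp$. Let $N_Y(L)$ count the components of $Y\cap L$, and set
$$\Phi_K=\int\lceil N_Y(L)/K\rceil\,dL .$$

If the boundary area is at most $P$, then $\Phi_K\le P/K+\sqrt d$ (App. A.1, Step 2).

### 3.3 A One-Pass Anchor Rule

Read i.i.d. labels $y^\star(x)$ in order, and keep a label as an anchor exactly when no earlier anchor reaches it. The rule uses only the ray oracle.

## 4 Theory

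**Notation.** The positive constants $c_d,C_d,\kappa_d$ depend only on $d$, and the first two may change from line to line.

**Theorem 4.1** (Universal approximation without a star cover). *Let $Y\subset[0,1]^d$ be compact, let $y^\star:\mathcal X\to Y$ be continuous outside a closed set $S$, and let $\varepsilon,\gamma,\eta\in(0,1)$.*

***(i)*** *For every bank and every $K$, some ray network with $M=d+1$ satisfies*
$$\operatorname{dist}(y^\star(x),R)\le\|y(x;\theta)-y^\star(x)\|\le\operatorname{dist}(y^\star(x),R)+\gamma$$
*whenever $\operatorname{dist}(x,S)\ge\eta$, and is feasible for all $x$. It consists of an unconstrained $\gamma/4$-approximant of $y^\star$, followed by a decoder that does not depend on $y^\star$ and has at most $C_d\gamma^{-d}$ nonzero parameters.*

***(ii)*** *Suppose that $Y$ has boundary area at most $P$ and is $\kappa$-thick at scale $\varepsilon/2$. For every $K\ge1$ there is a bank of*
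$$A\le C_d\min\Big\{\varepsilon^{-d},\ \kappa^{-2}\Big(1+\frac{P}{K\varepsilon^{d-1}}\Big)\log\Big(2+\frac KP\Big)\Big\}\tag{1}$$
*anchors with $\operatorname{dist}(y,R)\le\varepsilon$ for all $y\in Y$. With this bank, the error in (i) is at most $\varepsilon+\gamma$ for every target.*

***(iii)*** *If $f$ is continuous, then for every bank and every $K$, some ray network with $M=n+1$ satisfies $f(y(x;\theta);x)\le\inf_{y\in R}f(y;x)+\gamma$ for all $x\in\mathcal X$. In particular, if $f$ is $L_f$-Lipschitz in $y$, the bank of (ii) gives an optimality gap of at most $L_f\varepsilon+\gamma$ on every instance.* (Proof: App. A.1.)

Taking $R=Y$ in (i) gives the conclusion of [P, Thm. 4.1], with $d+1$ heads however many pieces the target has. It needs no continuity or nondegeneracy of endpoints, no assignment of pieces to anchors, and no transversality. The collar surrounds only the discontinuities of $y^\star$. Part (ii) is the main result.

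**Theorem 4.2** (Reachability separation at every budget).

***(i)*** *Let $A,K\ge1$ and $P>0$, and put*
$$\varrho=c_d\min\big\{A^{-1/d},\ (P/(AK))^{1/(d-1)}\big\}.$$
*There is a finite union $Y\subset[0,1]^d$ of balls and annuli, with boundary area at most $P$ and $\kappa_d$-thick at every scale $r\le\varrho$, in which every bank of $A$ anchors leaves $A$ disjoint feasible balls of radius $\varrho$ unreachable.*

***(ii)*** *Let $Y=\bigcup_{j=1}^C\{y\in\mathbb R^d:j\le\|y\|\le j+\frac12\}$ and $1\le K\le C$. Then $C_d(C/K)^{(d+1)/2}$ anchors suffice to cover $Y$, and $c_d(C/K)^{(d+1)/2}$ are needed even to cover half of its volume.*

***(iii)*** *For every $\gamma<1/8$ there is a finite union of balls $Y\subset[0,1]^d$ with a $(1,2)$-star cover, for which every ray network satisfying $\|y(z;\theta)-z\|\le\operatorname{dist}(z,Y)+\gamma$ on $[0,1]^d$ has at least $c_d\gamma^{-d}$ nonzero parameters, whatever its number of heads.* (Proof: App. A.2.)

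By (1) and part (i), when $K\le P$ the worst-case number of anchors for accuracy $\varepsilon$ on $\kappa_d$-thick sets is
$$\Theta\big(\min\{\varepsilon^{-d},\ P/(K\varepsilon^{d-1})\}\big).$$
For $K>P$ the two bounds differ by at most a factor $C_d\log(2+K/P)$. Part (ii) treats anchor counts that [P, App. A.2] leaves open. Part (iii) shows that the size of the decoder is optimal.

**Theorem 4.3** (Coverage of the one-pass rule). *Let $Y$ have finite boundary area, let the labels have a density bounded by $\Lambda$, and write $u=\mathbb P_x(y^\star(x)\notin R)$.*

***(i)*** *After the rule has kept $A$ anchors, or has reached $u=0$ with fewer,*
$$\mathbb E\,u\le\Lambda\Big(\frac{d+1}{(d-1)\,\omega_d}\cdot\frac{\Phi_K^d}{A}\Big)^{1/(d-1)}.\tag{2}$$
*After it has read $m$ labels, $\mathbb E\,u\le\Phi_K\big((d+1)\Lambda^{d-1}/(d\,\omega_dm)\big)^{1/d}$.*

***(ii)*** *Both rates are optimal for $P\ge\max\{K,4d\}$. For each $A$ there is an example with boundary area at most $P$ and $\Lambda=3$ in which every bank of $A$ anchors has*
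$$u\ge c_d\min\{1,((P/K)^d/A)^{1/(d-1)}\}.$$
*For each $m$ there is such an example in which every bank chosen among $m$ labels has $\mathbb E\,u\ge c_d\min\{1,(P/K)m^{-1/d}\}$.*

***(iii)*** *If the labels are minimisers of a continuous $f$ that is $L_f$-Lipschitz in $y$, some ray network on the bank has expected gap at most $L_f\sqrt d\,u+\gamma$, for any $\gamma>0$.* (Proof: App. A.3.)

## 5 Discussion and Limitations

**What a segment is worth.** The exchange rate between segments and anchors depends on what must be reached. For the hardest target on the hardest set, the product $AK$ governs the error, up to the logarithm in (1). For labels with bounded density and $K\le P$, the governing quantity is $AK^d$. On equally spaced annuli it is $AK^{(d+1)/2}$.

**Limitations.** We do not know whether the logarithm in (1) is needed when $K\gg P$. Thickness cannot simply be dropped: at $K=1$, about $\varepsilon^{-d}$ well-separated tiny balls need one anchor each and have arbitrarily small boundary area. Thm. 4.3 excludes labels concentrated on the boundary, which Thm. 4.1 does cover. The feasible set is fixed, and the oracle and arithmetic are exact. The network statements assert that good parameters exist, not that training finds them.

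**Conclusion.** Ray networks approximate whatever their rays come close to. On thick sets, boundary area determines how many anchors and segments this takes in the worst case.

## A Proofs

### A.1 Proof of Theorem 4.1

**Step 1 (exact directions; parts (i) and (iii)).** Regularity of the endpoints matters only if a head's direction is approximate. We make the selected direction exact.

**Lemma A.1.** *Let $Z\subset[0,1]^p$ and $0<h\le1$. Let $F:Z\times Y\to\mathbb R$ be continuous in $y$, with $|F(z,y)-F(z',y)|\le\gamma/3$ whenever $\|z-z'\|_\infty\le h$. Then a ray network with $p+1$ heads and $O_{p,d}(h^{-p})$ nonzero parameters satisfies $F(z,y(z;\theta))\le\inf_RF(z,\cdot)+\gamma$ for all $z\in Z$.*

*Proof.* For $j=0,\dots,p$, let grid $j$ consist of the cubes of side $h$ with vertices in $h(\mathbb Z+\frac j{p+1})^p$. Put $\delta=h/(4(p+1))$. For a cube $Q$ with centre $c_Q$, let $m_Q(z)=h/2-\|z-c_Q\|_\infty$.

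Each coordinate of $z$ is at distance less than $2\delta$ from $h(\mathbb Z+\frac j{p+1})$ for at most one $j$. There are $p$ coordinates and $p+1$ grids, so every $z$ has a cube with $m_Q(z)\ge2\delta$.

For each cube meeting $Z$, fix $z_Q\in Q\cap Z$. The points that slots can propose are dense in $R$, because $\sigma(\mathbb R)$ is dense in $[0,1]$. We can therefore choose an anchor $i_Q$, a segment $k_Q$, a unit vector $v_Q$ and a scalar $\varphi_Q$ whose proposal $y_Q$ satisfies $F(z_Q,y_Q)\le\inf_RF(z_Q,\cdot)+\gamma/3$. With sums over these cubes in grid $j$, define
$$(w_{ij},\varphi_{ij})=\sum_{Q:\,i_Q=i}\min\{1,m_Q^+/\delta\}\,(v_Q,\varphi_Q),\qquad \ell_{ijk}=\sum_{Q:\,(i_Q,k_Q)=(i,k)}(m_Q-\delta)^+ .$$
A ReLU network computes these functions with $O_{p,d}(1)$ parameters per cube.

Suppose that $\ell_{ijk}(z)>0$. Then $m_Q(z)>\delta$ for a cube $Q$ in its sum, and $m_{Q'}^+(z)=0$ for all other cubes of grid $j$. Head $(i,j)$ outputs exactly $(v_Q,\varphi_Q)$, so the slot is unmasked and proposes $y_Q$. Some logit is positive at every $z\in Z$. Hence the output is $y_Q$ for a cube containing $z$, and
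$$F(z,y_Q)\le F(z_Q,y_Q)+\tfrac\gamma3\le\inf_RF(z_Q,\cdot)+\tfrac{2\gamma}3\le\inf_RF(z,\cdot)+\gamma.\qquad\square$$

Part (iii) is the lemma applied to $f$, which is uniformly continuous, after rescaling $\mathcal X$.

For part (i), apply the lemma with $Z=[0,1]^d$, $F(z,y)=\|z-y\|$, accuracy $\gamma/2$ and $h=\gamma/(6\sqrt d)$. This gives the decoder. On the compact set $\{x\in\mathcal X:\operatorname{dist}(x,S)\ge\eta\}$ the target is continuous, so a ReLU network $z(x)$ approximates it within $\gamma/4$ (Leshno et al., 1993). Clipping $z(x)$ to $[0,1]^d$ does not increase this error. The composition satisfies
$$\|y(x;\theta)-y^\star(x)\|\le\operatorname{dist}(z(x),R)+\tfrac\gamma2+\tfrac\gamma4\le\operatorname{dist}(y^\star(x),R)+\gamma .$$
The lower bound holds because every output lies in $R$.

**Step 2 (integration over lines).** We use two standard facts. For a Borel set $E$ and a unit vector $v$,
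$$\int_{v^\perp}\#\big(E\cap(z+\mathbb Rv)\big)\,dz\le\mathcal H^{d-1}(E)\tag{3}$$
(Federer, 1969, 2.10.11). For Borel $F\ge0$, polar coordinates and Fubini's theorem give the Blaschke–Petkantschin formula
$$\iint F(a,y)\,da\,dy=\frac{d\,\omega_d}2\int\Big(\iint_{L\times L}F(a,y)\|a-y\|^{d-1}\,da\,dy\Big)dL,\tag{4}$$
where the inner integrals are with respect to length.

The function $s$ is Borel. Indeed, $s(a,y)>K$ exactly when there are $K$ points of $[a,y]\setminus Y$, at distinct rational parameters, such that $Y$ meets the segment between each two consecutive ones. A similar argument applies to $N_Y$.

Every component of $Y\cap L$ contains a point of $\partial Y$, so (3) gives $\int N_Y\,dL\le P$. The projection of the unit cube along $v$ has area $\|v\|_1\le\sqrt d$. Since $\lceil N/K\rceil\le N/K+\mathbf 1\{N\ge1\}$,
$$\Phi_K\le P/K+\sqrt d.\tag{5}$$

**Step 3 (many pairs reach each other).**

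**Lemma A.2.** *Let $\Phi_K<\infty$, and let $\rho:Y\to[0,\Lambda]$ be Borel with $\int\rho=u$. Then*
$$\iint\mathbf 1\{s(a,y)\le K\}\,\rho(a)\rho(y)\,da\,dy\ \ge\ \beta\,u^{d+1},\qquad\beta:=\frac{\omega_d}{(d+1)\Lambda^{d-1}\Phi_K^d}.$$

*Proof.* First let $q:\mathbb R\to[0,\Lambda]$ have integral $\mu$. Its primitive $\Psi(t)=\int_{-\infty}^tq$ is $\Lambda$-Lipschitz and pushes $q\,dt$ forward to Lebesgue measure on $[0,\mu]$. Using $|t-t'|\ge|\Psi(t)-\Psi(t')|/\Lambda$, we get
$$\iint|t-t'|^{d-1}q(t)q(t')\,dt\,dt'\ge\frac{2\mu^{d+1}}{d(d+1)\Lambda^{d-1}}.\tag{6}$$

Almost every line has $N_Y(L)<\infty$. On such a line, if it meets $Y$, split the components of $Y\cap L$ into $g(L)=\lceil N_Y(L)/K\rceil$ blocks of at most $K$ consecutive components. Two points of one block have $s\le K$. Let $\mu_1,\dots,\mu_{g(L)}$ be the integrals of $\rho$ over the blocks, and let $\mu(L)$ be their sum. By convexity, $\sum_b\mu_b^{d+1}\ge\mu(L)^{d+1}/g(L)^d$.

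Apply (6) to each block and substitute in (4). The left side of the lemma is then at least
$$\frac{\omega_d}{(d+1)\Lambda^{d-1}}\int_{\{g\ge1\}}\frac{\mu(L)^{d+1}}{g(L)^d}\,dL .$$
Finally, $\int\mu\,dL=u$ and $\int g\,dL=\Phi_K$. By Hölder's inequality, the last integral is at least $u^{d+1}/\Phi_K^d$. □

**Step 4 (covering most of the mass).** Let $\rho\le\Lambda$ be a probability density on $Y$. Given $j$ anchors, let $U_j$ be the unreachable part of $Y$ and $u_j=\int_{U_j}\rho$. If $u_j>0$, draw the next anchor from the density $\rho\mathbf 1_{U_j}/u_j$. It is almost surely an interior point, since $|\partial Y|=0$. If $u_j=0$, stop and set all later values to zero.

By Lemma A.2 for $\rho\mathbf 1_{U_j}$, the new anchor reaches expected mass at least $\beta u_j^d$ inside $U_j$. Jensen's inequality shows that $e_j=\mathbb Eu_j$ satisfies $e_{j+1}\le e_j-\beta e_j^d$.

For any $\alpha>0$ and any nonnegative sequence,
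$$e_{j+1}\le e_j-\beta e_j^{1+\alpha}\ \text{ for all }j\ge0\quad\Longrightarrow\quad e_j\le(\alpha\beta j)^{-1/\alpha}.\tag{7}$$
Indeed, while the terms are positive, convexity of $t^{-\alpha}$ gives $e_{j+1}^{-\alpha}\ge e_j^{-\alpha}+\alpha\beta$. Taking $\alpha=d-1$ proves (2) for this procedure. In particular, with $\rho=\mathbf 1_Y/|Y|$, for every $G\ge1$ some bank of at most $G$ anchors has
$$|Y\setminus R|\le C_d\,(\Phi_K^d/G)^{1/(d-1)}.\tag{8}$$

**Step 5 (from volume to cubes).** We turn to part (ii). Put $r=\varepsilon/2$ and cover $[0,1]^d$ by a rectangular array of at most $C_dr^{-d}$ cubes of diameter $r$. Call a cube $Q$ *occupied* if it meets $Y$. In that case fix $y_Q\in Q\cap Y$ and set
$$E_Q=B(y_Q,r)\cap\operatorname{int}Y,\qquad\text{so that}\quad|E_Q|\ge\kappa\,\omega_dr^d .$$
The enlarged cube $Q^+=Q+[-r,r]^d$ contains $E_Q$, and each point lies in at most $C_d$ enlarged cubes.

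Call an occupied cube *served* if $|R\cap E_Q|>0$. If all occupied cubes are served, every point of $Y$ is within $2r=\varepsilon$ of $R$. An anchor in $E_Q$ serves $Q$, which proves the bound $C_d\varepsilon^{-d}$.

For the other bound, put
$$G=\Big\lceil\frac P{Kr^{d-1}}\Big\rceil,\qquad b=1+\sqrt d\,\frac KP .$$
By (5), $\Phi_K\le bGr^{d-1}$. Since $d/(d-1)\le2$, the bank of (8) leaves unreachable volume at most $C_db^2Gr^d$. It therefore leaves at most
$$C_d\,\kappa^{-1}b^2G\tag{9}$$
occupied cubes unserved. If $K\le P$, one more anchor in each of them finishes the proof. The remaining steps handle all $K$ by replacing the factor $b^2$ with its logarithm.

**Step 6 (crossings between two cubes).** Let $Q,Q'$ be occupied, and let $H$ be a closed convex set containing $E_Q$ and $E_{Q'}$. Draw $a\in E_Q$ and $y\in E_{Q'}$ uniformly and independently. We claim that
$$\mathbb P\big(s(a,y)>K\big)\le\frac{C'_d\,\mathcal H^{d-1}(\partial Y\cap H)}{\kappa^2Kr^{d-1}},\tag{10}$$
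where $C'_d$ depends only on $d$.

If $s(a,y)>K$, then $[a,y]$ contains at least $K$ points of $\partial Y\cap H$. We bound the expected number of such points by (4). Write $D=\|y_Q-y_{Q'}\|$.

- The density of $(a,y)$ is at most $(\kappa\omega_dr^d)^{-2}$.
- If a line with direction $v$ meets both sets, the projection of $y_Q-y_{Q'}$ on $v^\perp$ has length at most $2r$. Such directions have probability at most $C_d(r/(D+r))^{d-1}$.
- On each line, the integral of $\|a-y\|^{d-1}$ over the admissible pairs is at most $(2r)^2(D+2r)^{d-1}$.
- For each direction, (3) bounds the integral of $\#(\partial Y\cap H\cap L)$ over parallel lines by $\mathcal H^{d-1}(\partial Y\cap H)$.

The product is at most $C_d\kappa^{-2}r^{1-d}\,\mathcal H^{d-1}(\partial Y\cap H)$. Markov's inequality gives (10).

**Step 7 (serving the remaining cubes).** Put $\tau=\kappa^2Kr^{d-1}/(2C'_d)$. Give each cube the weight $\mathcal H^{d-1}(\partial Y\cap Q^+)$, so that the total weight is at most $C_dP$.

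List the cubes lexicographically. Cut the list into runs, starting a new run whenever the next cube would bring the current weight above $\tau$. Each run is a single cube or has weight at most $\tau$. Any two consecutive runs together weigh more than $\tau$, so there are at most $C_d\kappa^{-2}G$ runs.

Serve each occupied cube of weight above $\tau$ with its own anchor. Every other run, being a lexicographic interval, is a union of at most $2d$ rectangular boxes of cubes. For each such box, $H=\bigcup Q^+$ is convex and $\mathcal H^{d-1}(\partial Y\cap H)\le\tau$.

In each box that has an occupied cube, choose one, $Q_0$, and draw $J=\lceil2\log_2b\rceil$ anchors independently and uniformly from $E_{Q_0}$. If an anchor $a$ fails to serve an occupied cube $Q$ of the box, then $s(a,y)>K$ for almost every $y\in E_Q$. By (10) this has probability at most $1/2$. So all $J$ anchors fail with probability at most $b^{-2}$.

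By (9), some outcome leaves at most $C_d\kappa^{-1}G$ occupied cubes unserved. Give each of them an anchor. The total number of anchors is at most
$$G+C_d\kappa^{-2}G\,(1+J)+C_d\kappa^{-1}G\le C_d\kappa^{-2}G\log(2+K/P),$$
which proves (1). □

**Remark.** One head would not suffice in part (i). Up to rescaling, take $Y=B(0,1)\cup(B(0,2)\cap\{y_2\ge0\})\subset\mathbb R^2$, the anchor $0$, and $y^\star(x)=\frac12(\cos x,\sin x)$ on $[-1,1]$. The output has norm $\sigma(\varphi)$ or $2\sigma(\varphi)$. A uniform error below $1/12$ forces $\sigma(\varphi)>5/12$ at $x=-1$ and $\sigma(\varphi)<7/24$ at $x=1$. By continuity $\sigma(\varphi)=1/3$ somewhere, and the error there is at least $1/6$.

### A.2 Proof of Theorem 4.2

**Part (i).** Put $w=\varrho/(2K)$ and
$$T=[0,\varrho]\cup\bigcup_{j=1}^K[\varrho+(2j-1)w,\ \varrho+2jw].$$
An *onion* is a translate of $\{y:\|y\|\in T\}$. It has a core of radius $\varrho$, surrounded by $K$ shells, and outer radius $2\varrho$. Its boundary area is at most $C_dK\varrho^{d-1}$. Whenever
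$$1\le J\le c_d\min\{\varrho^{-d},\ P/(K\varrho^{d-1})\},\tag{11}$$
we can place $J$ onions with disjoint outer balls in $[\frac12,1]^d$, with total boundary area at most $P/2$. For a small enough constant in the definition of $\varrho$, the value $J=2A$ is allowed. Let $Y$ be the union of these onions.

At least $A$ onions contain no anchor. A segment from an anchor to the core of such an onion crosses all its $K$ shells, so that core is unreachable.

It remains to check thickness at a scale $r\le\varrho$. Centre an onion at $0$. If $y$ is in the core, then $B(y,r)$ contains a ball of radius $r/2$ inside the core.

Otherwise write $y=te$ with $\|e\|=1$ and $t\in T$, $t>\varrho$. The set $T$ fills at least an eighth of $[t-r/2,t+r/2]$. For $r\le4w$, the shell containing $t$ accounts for this. For $r>4w$, it follows because $T$ fills at least half of every subinterval of $[0,2\varrho]$ of length $2w$. The ball $B(y,r)$ contains all points $t'e'$ with $\|e'\|=1$, $|t'-t|\le r/2$ and $\|e'-e\|\le r/(4\varrho)$. Since $t'\ge\varrho/2$, polar coordinates give $|Y\cap B(y,r)|\ge c_dr^d$. □

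**Part (ii): lower bound.** Suppose $s(a,y)\le K$. Then $[a,y]$ meets at most $K$ rings, so the norm varies along it by at most $K+1\le2K$. The squared norm varies by at most $2K(2C+1)\le6KC$. Hence
$$\tfrac14\|a-y\|^2=\tfrac12\big(\|a\|^2+\|y\|^2\big)-\big\|\tfrac{a+y}2\big\|^2\le6KC,$$
and
$$\operatorname{Star}_K(a)\subset B(a,5\sqrt{KC})\cap\big\{y:\big|\|y\|-\|a\|\big|\le2K\big\}.$$
The part of any sphere inside a ball of radius $\lambda$ has area at most $d\omega_d\lambda^{d-1}$, because it lies on the boundary of a convex subset of that ball. Thus $|\operatorname{Star}_K(a)|\le C_dK(KC)^{(d-1)/2}$. Since $|Y|\ge c_dC^d$, the bound follows.

**Part (ii): upper bound.** Let $k=\lceil K/4\rceil$. Take a $\sqrt{k/(4C)}$-net of the unit sphere with at most $C_d(C/k)^{(d-1)/2}$ points. For each net point $e'$ and each positive multiple $j\le C$ of $k$, place an anchor at $(j+\frac14)e'$. This uses at most $C_d(C/K)^{(d+1)/2}$ anchors.

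Let $y$ lie in ring $j'$, and put $e=y/\|y\|$. Choose such a multiple $j$ with $|j-j'|\le k-1$, and a net point $e'$ nearest to $e$. The anchor $a=(j+\frac14)e'$ satisfies
$$\langle a,e\rangle=\big(j+\tfrac14\big)\big(1-\tfrac12\|e-e'\|^2\big)\ge j+\tfrac14-\tfrac k4\ge j-k+1 .$$
Also $\langle y,e\rangle\ge j-k+1$. So the norm on $[a,y]$ stays between $j-k+1$ and $j+k-\frac12$, and the segment meets only rings $j-k+1,\dots,j+k-1$.

The norm is convex along the segment, so each of these $2k-1$ rings contributes at most two components. Ring $j-k+1$ contributes at most one, because the norm never falls below its inner radius. Therefore $s(a,y)\le4k-3\le K$. □

**Part (iii).** Take the anchor $a=(\frac18,\dots,\frac18)$ and $J\ge c_d\gamma^{-d}$ points $z_1,\dots,z_J\in[\frac12,\frac34]^d$ at mutual distance at least $8\gamma$. Consider all networks with fewer than $J(d-1)$ nonzero parameters. Let $\Sigma\subset(S^{d-1})^J$ consist of the tuples of directions that such a network produces at $z_1,\dots,z_J$, with any choice of head at each input.

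After deleting idle units and relabelling, these networks have finitely many underlying graphs. For each graph and each choice of heads, the tuple is a semialgebraic function of the parameters. Semialgebraic maps and closure do not increase dimension (Bochnak et al., 1998, §2.8). So $\overline\Sigma$ has dimension less than $J(d-1)$ and is nowhere dense.

Choose points $y_j$ within $\gamma/2$ of $z_j$ whose directions from $a$ are distinct and form a tuple outside $\overline\Sigma$. Choose $0<\delta\le\gamma/2$ so small that no ray from $a$ meets two of the balls $B(y_j,\delta)$, and every tuple of directions into the respective balls avoids $\Sigma$. Then
$$Y=B(a,\tfrac18)\cup\bigcup_jB(y_j,\delta)$$
equals $\operatorname{Star}_2(a)$.

A network with the stated accuracy outputs at $z_j$ a feasible point within $3\gamma/2$ of $z_j$. That point must lie in $B(y_j,\delta)$. The selected directions therefore form a tuple outside $\Sigma$, so the network has at least $J(d-1)$ nonzero parameters. □

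### A.3 Proof of Theorem 4.3

**Part (i).** Given the current bank, the next label that is kept has the label distribution conditioned on the unreachable set. This is the procedure of Step 4 in App. A.1, which proves (2).

Now count labels instead of anchors. If the current unreachable set is $U$, with mass $u$, the expected decrease from one more label is the left side of Lemma A.2 for $\rho\mathbf 1_U$. It is therefore at least $\beta u^{d+1}$. Jensen's inequality and (7) with $\alpha=d$ give the second bound. □

**Part (ii).** Add the box $[0,\frac13]\times[0,1]^{d-1}$ to the onions of App. A.2. Its boundary area is at most $2d\le P/2$, and the uniform distribution on the union has density between $1$ and $3$. Take this as the label distribution.

With $\varrho$ as in Thm. 4.2(i) and $J=2A$, every bank of $A$ anchors misses $A$ cores. So $u\ge A\omega_d\varrho^d$, which is the first claim.

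For the second claim, take $\varrho=c_dm^{-1/d}$ and the largest $J$ allowed by (11). For a small enough constant, such a $J$ exists because $P\ge K$, and each onion has probability at most $1/(2m)$. With probability at least $1/2$ a given onion then contains none of the $m$ labels, and its core is unreachable. Thus
$$\mathbb E\,u\ge\tfrac12J\omega_d\varrho^d\ge c_d\min\{1,(P/K)m^{-1/d}\}.\qquad\square$$

**Part (iii).** The difference $\inf_Rf(\cdot;x)-f(y^\star(x);x)$ vanishes when $y^\star(x)\in R$, and is at most $L_f\sqrt d$ otherwise. Apply Thm. 4.1(iii) and take expectations over $x$. □
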